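# One Spare Component Suffices: Global Guarantees for All Local Optima of Generalized Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

#### Abstract

The sum-of-correlations (SUMCOR) formulation of generalized canonical correlation analysis is NP-hard. On big multiview data it is handled by local algorithms, which work very well but have no global guarantee for general data. We prove such a guarantee. On every data set, the correlation missed by any local optimum with $K$ components is at most 100 times that missed by the global optimum with $K+1$ components. With $K+2$ components the factor is 16. These constants do not depend on the number of views, samples, features or components, and without a spare component no finite factor is possible. Every local optimum also attains half of the optimal average correlation, up to terms that vanish with many views and components, and one half is best possible. When the views share a noisy common subspace of dimension greater than $K$, the approximation ratio tends to one as the noise decreases. We show that the algorithms LasCCA and DisCCA-GP of Fu et al. achieve these bounds from almost every starting point. Deflation has no constant-factor guarantee for the missed correlation, even when each of its steps is solved exactly.

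## 1 Introduction

Canonical correlation analysis (CCA) [2] finds strongly correlated low-dimensional representations of two views of the same entities. Generalized CCA (GCCA) does this for any number of views. Its SUMCOR formulation, which maximizes the sum of all pairwise correlations, goes back to Horst [3] and Kettenring [4].

Fu et al. [1] made SUMCOR practical for sparse views with $10^5$ features through the algorithms LasCCA and DisCCA. They proved convergence to Karush–Kuhn–Tucker (KKT) points, and global convergence for two views. Their experiments show much more: with five views and random starting points, the algorithms capture about 98–99% of the largest possible correlation. We ask how good the output of such an algorithm must be.

### 1.1 Related Work and Challenges

SUMCOR is NP-hard [6] and can have exponentially many KKT points [5]. Global optimality of a local solution is known for special matrices [7], under a certificate that is checked afterwards [8], and for suitably qualified critical points in low-noise models [9]. Relaxations produce one good point. For example, rounding the spectral MAX-VAR solution misses at most twice as much correlation as the optimum (Lemma 1). Semidefinite relaxations give constant factors for a shifted objective with one component [6] or square blocks [10]. These results do not control the point at which a randomly started local method stops.

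The closest results on *all* local optima concern low-rank factorizations of semidefinite programs, in which $r\times r$ orthogonal blocks are widened to $r\times p$. Mei et al. [11] bound the loss of a local optimum by a term of order $r/p$; see [12] for sharp bounds when $r=1$. McRae and Boumal [13] show that noiseless synchronization has no spurious local optima when $p\ge r+2$; see also [14]. Their bound for noisy data involves the constant $2(p+r-2)/(p-r-2)$, which stays bounded only if the extra width is proportional to $r$.

In SUMCOR, the dimension shared by the views plays the role of the width. Two difficulties arise. First, the shared space is only approximate, and some views may miss it entirely. Second, we want a single extra dimension to suffice, with a constant independent of $K$.

### 1.2 Contributions

- **Quality of All Local Optima:** Theorem 1 bounds the captured correlation, the missed correlation and the weakest component at every second-order KKT point. It needs no data model or eigengap. To our knowledge, it is the first such guarantee for SUMCOR. Theorem 2 gives a ratio tending to one under a noisy common-subspace model.
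- **Global Guarantees for the Algorithms:** LasCCA and DisCCA-GP, unmodified, converge to such a point from almost every start (Theorem 3). A variant reaches the bounds approximately in a number of rounds that is logarithmic in the data dimension.
- **Sharpness and Deflation:** The factor $1/2$ and the need for a spare component are both sharp. Exact deflation can be worse than every local optimum by a factor $\Omega(\log K)$, which supports the preference for simultaneous extraction in [1].

Testing the Hessian along directions built from a reference solution is a known technique [11], [13]. Obtaining a factor of two from a second variation goes back to Haagerup [15]. Our main new tool is Lemma 4, which combines a test on the single weakest component with two identities from first-order optimality.

**Notation:** $\|\cdot\|$ is the Frobenius or Euclidean norm, $\|\cdot\|_2$ is the spectral norm, and $\mathbf I$ is an identity matrix. The symbol $\mathbb E$ denotes the average over the views $i=1,\dots,I$. We write $\bar G=\mathbb E G_i$, $\mathrm{Var}(G)=\mathbb E\|G_i-\bar G\|^2$ and $\mathrm{sym}(A)=(A+A^T)/2$. All constants in $O(\cdot)$ are absolute.

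## 2 Problem Statement

Let $X_i\in\mathbb R^{L\times M_i}$, $i=1,\dots,I$, be the views, with $I\ge2$. Let $\mathcal V_i$ be the range of $X_i$, let $P_i$ be the orthogonal projector onto it, and put $P_i^\perp=\mathbf I-P_i$. Our only standing assumption is $\dim\mathcal V_i\ge K+2$. As in [1], SUMCOR with $K$ components is

$$\max\ \sum_{i\ne j}\mathrm{Tr}(G_i^TG_j)\quad\text{s.t.}\quad G_i\in\mathbb R^{L\times K},\ \ G_i^TG_i=\mathbf I,\ \ P_iG_i=G_i. \tag{1}$$

Define

$$\Phi(G)=\|\bar G\|^2,\qquad D(G)=K-\Phi(G)=\mathrm{Var}(G).$$

The objective of (1) equals $I^2\Phi-IK=I(I-1)K-I^2D$. Thus $I^2D$ is the *missed correlation*: the shortfall from the value $I(I-1)K$ of perfectly correlated views. Let $\Phi_p^\star$ and $D_p^\star$ be the optimal values with $p$ components.

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\mathbb EP_i^\perp$. The optimal MAX-VAR cost per view is

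$$q_p=\mu_1+\dots+\mu_p=\min_{C\in\mathbb R^{L\times p},\ C^TC=\mathbf I}\mathbb E\|P_i^\perp C\|^2 .$$

For $W$ with columns in $\mathcal V_i$, let $\mathrm{polar}(W)$ denote a maximizer of $\langle Z,W\rangle$ over orthonormal frames $Z$ in $\mathcal V_i$. It satisfies $W=\mathrm{polar}(W)(W^TW)^{1/2}$.

**Lemma 1** For $p\le K+2$, we have $q_p\le D_p^\star\le 2q_p$.

*Proof:* Let $Z$ be optimal, and choose an orthonormal $C\in\mathbb R^{L\times p}$ whose range contains that of $\bar Z$. Then
$$\|P_i^\perp C\|\le\|(\mathbf I-Z_iZ_i^T)C\|=\|(\mathbf I-CC^T)Z_i\|\le\|Z_i-\bar Z\|.$$
Conversely, let $C$ attain $q_p$ and let $c_k$ be the singular values of $P_iC$. Then $\|\mathrm{polar}(P_iC)-C\|^2=2\sum_k(1-c_k)\le2\sum_k(1-c_k^2)=2\|P_i^\perp C\|^2$. Averaging gives both claims. ∎

A *tangent direction* at $G$ is a tuple $\dot G$ with $P_i\dot G_i=\dot G_i$ and $G_i^T\dot G_i$ skew-symmetric. It generates the feasible curve

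$$\mathrm{polar}(G_i+t\dot G_i)=(G_i+t\dot G_i)(\mathbf I+t^2\dot G_i^T\dot G_i)^{-1/2}. \tag{2}$$

The coefficient of $t^2$ in $\Phi$ along this curve is $\|\mathbb E\dot G_i\|^2-\mathbb E\,\mathrm{Tr}(\dot G_i\,\mathrm{sym}(G_i^T\bar G)\dot G_i^T)$. A KKT point satisfies $P_i\bar G=G_i\Lambda_i$ with $\Lambda_i$ symmetric. It is *second-order* if this coefficient is nonpositive for every tangent direction. Every local optimum is a second-order KKT point.

We also use an approximate notion. For $0\le\epsilon\le1$, a feasible $G$ is *$\epsilon$-stable* if there are a matrix $Y$ with $\|Y\|_2\le1$ and matrices $\Lambda_i\succeq0$ such that

$$P_iY=G_i\Lambda_i,\qquad \|\bar G-Y\|\le\epsilon, \tag{3}$$

$$\|\mathbb E\dot G_i\|^2\le\mathbb E\,\mathrm{Tr}\big(\dot G_i(\Lambda_i+\epsilon\mathbf I)\dot G_i^T\big)\quad\text{for all tangent }\dot G. \tag{4}$$

**Lemma 2** A second-order KKT point is $0$-stable, with $Y=\bar G$.

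*Proof:* Only $\Lambda_i\succeq0$ needs proof. Take unit vectors $z\in\mathbb R^K$ and $v\in\mathcal V_i$ with $G_i^Tv=0$. Put $\dot G_i=vz^T$ and $\dot G_j=0$ for $j\neq i$. The second-order condition gives $z^T\Lambda_iz\ge1/I$. ∎

## 3 Global Quality of Local Solutions

Our main result is the following.

**Theorem 1** Every second-order KKT point $G$ of Problem (1) has these properties:

a) (Captured Correlation) $\Phi(G)\ge\frac12\Phi_K^\star-1$.

b) (Missed Correlation)
$$D(G)\le\min\Big\{16\,q_K+\tfrac{16}5,\ \ 100\,q_{K+1},\ \ 16\,q_{K+2}\Big\}.$$
By Lemma 1, the same holds with each $q_p$ replaced by $D_p^\star$.

c) (Weakest Component) $\lambda_{\min}(\bar G^T\bar G)\ge1-20\sqrt{\mu_{K+1}}$.

Parts a) and b) also hold at every $\epsilon$-stable point, up to an additive $O(K\epsilon)$.

**Remark 1** Let $\rho$ be the average pairwise correlation, that is, the objective of (1) divided by $I(I-1)K$. Part a) gives $\rho\ge\rho^\star/2-2/K-1/I$. Part b) is the stronger statement for highly correlated data. In particular, if the views share $K+1$ dimensions exactly, then every local optimum is global, whatever else the views contain.

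For the rest of this section, $G$ is $\epsilon$-stable. We write $\le_\epsilon$, $\ge_\epsilon$ and $=_\epsilon$ for relations that hold up to an additive $O(K\epsilon)$. They are exact when $\epsilon=0$.

Put $S=Y^TY$. By (3),

$$\Lambda_i=G_i^TY,\qquad \Lambda_i^2=S-Y^TP_i^\perp Y\preceq S\preceq\mathbf I. \tag{5}$$

Let $x$ be a unit eigenvector of $S$ for its smallest eigenvalue $s$. This is the weakest component. Put

$$d=1-s,\qquad g_i=G_ix,\qquad a_i=x^T\Lambda_ix .$$

Then $0\le a_i\le1$ and $|\mathbb Ea_i-s|\le\epsilon$.

### 3.1 Building Block: Rotating the Weakest Component

All our test directions rotate $g_i$ toward another vector of $\mathcal V_i$.

**Lemma 3** Let $p\le K+2$, and let $V_i\in\mathbb R^{L\times p}$ have columns in $\mathcal V_i$ with $\|V_i\|_2\le1$. Put $B_i=V_i^TG_i$. Then

$$\big\|\mathbb E(V_i-g_ig_i^TV_i)\big\|^2\le_\epsilon\mathbb E\Big[a_i\|V_i\|^2+\mathrm{Tr}(B_i\Lambda_iB_i^T)-2\langle B_ix,B_i\Lambda_ix\rangle\Big]. \tag{6}$$

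*Proof:* Fix a column index, let $v_i$ be that column of $V_i$, and put $b_i=G_i^Tv_i$. The direction $\dot G_i=v_ix^T-g_ib_i^T$ is tangent, since $G_i^T\dot G_i=b_ix^T-xb_i^T$. It satisfies $\dot G_ix=v_i-g_ig_i^Tv_i$ and $\|\dot G_i\|^2\le2$. Moreover,

$$\mathrm{Tr}(\dot G_i\Lambda_i\dot G_i^T)=a_i\|v_i\|^2+b_i^T\Lambda_ib_i-2(b_i^Tx)(b_i^T\Lambda_ix).$$

Apply (4), use $\|\mathbb E\dot G_ix\|\le\|\mathbb E\dot G_i\|$, and sum over the columns. ∎

*Proof of Theorem 1 a):* Take $V_i=Z_i$, where $Z$ is a global optimum of (1). The left side of (6) is at least $\|\bar Z\|^2-2\,\mathbb E\,g_i^T\bar ZZ_i^Tg_i\ge\Phi_K^\star-2$. On the right side, $0\preceq B_i^TB_i\preceq\mathbf I$ and

$$\Lambda_i-\Lambda_ixx^T-xx^T\Lambda_i\preceq(\mathbf I-xx^T)\Lambda_i(\mathbf I-xx^T).$$

The last matrix is positive semidefinite with trace $\mathrm{Tr}\,\Lambda_i-a_i$. Hence the right side of (6) is at most

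$$(K-1)\mathbb Ea_i+\mathbb E\,\mathrm{Tr}\,\Lambda_i=_\epsilon(K-1)s+\|Y\|^2\le2\|Y\|^2=_\epsilon2\Phi(G).\qquad∎$$

### 3.2 The Key Inequality

To bound the missed correlation, we rotate toward the part of a reference subspace that the current solution does not use.

**Lemma 4** Let $C\in\mathbb R^{L\times p}$ have orthonormal columns, with $p\le K+2$. Put

$$H=C^TY,\qquad\beta=\mathrm{Tr}\big(H(\mathbf I-S)H^T\big),\qquad q=\mathbb E\|P_i^\perp C\|^2,\qquad\Delta_i=C^T(G_i-Y).$$

If $T\ge\max\{q,\ \mathbb E\|\Delta_i\|^2\}$, then

$$\beta+\Big(p-\|H\|^2-\tfrac85\Big)d\ \le_\epsilon\ 4\sqrt{qT}. \tag{7}$$

*Proof:* Let $U=(\mathbf I-YY^T)C=C-YH^T$ and $V_i=P_iU$. Then $B_i=U^TG_i=C^TG_i-H\Lambda_i$. Put

$$m=\|U\|^2=p-\|H\|^2-\beta,\qquad\tilde q=\mathbb E\|P_i^\perp U\|^2,\qquad\nu=\mathbb E\,\mathrm{Tr}(B_i\Lambda_iB_i^T).$$

Since $UU^T\preceq\mathbf I-YY^T$, we have

$$B_i^TB_i\preceq\mathbf I-\Lambda_i^2. \tag{8}$$

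*Step 1: two first-order identities.* The projector $P_i'=P_i-G_iG_i^T$ annihilates $Y$ by (3), so $P_i'U=P_i'C$. Decomposing $U$ and $C$ along $\mathbf I=P_i^\perp+G_iG_i^T+P_i'$ gives

$$m-\tilde q-\mathbb E\|B_i\|^2=p-q-\mathbb E\|C^TG_i\|^2 .$$

Since $\|\mathbb E\Delta_i\|\le\epsilon$, we have $\mathbb E\|C^TG_i\|^2=_\epsilon\|H\|^2+\mathbb E\|\Delta_i\|^2$. Therefore

$$\beta+\tilde q+\mathbb E\|B_i\|^2=_\epsilon q+\mathbb E\|\Delta_i\|^2. \tag{9}$$

Next put $R_i=C^TP_i^\perp Y$, so that $\mathbb E\|R_i\|^2\le q$. Multiplying (3) by $C^T$ gives $(\Delta_i+H)\Lambda_i=H-R_i$. Hence

$$B_i=\Delta_i(\mathbf I+\Lambda_i)+R_i. \tag{10}$$

*Step 2: the second-order test.* For any matrix $W$ and scalar $\tau$, we have $\|W\|^2\ge2\tau\langle U,W\rangle-\tau^2m$. Also $\langle U,V_i-g_ig_i^TV_i\rangle=\|V_i\|^2-\|B_ix\|^2$. Thus (6) implies

$$\mathbb E(2\tau-a_i)\|V_i\|^2-\tau^2m\le_\epsilon\nu+\ell,\qquad\ell:=2\,\mathbb E\langle B_ix,B_i(\tau\mathbf I-\Lambda_i)x\rangle. \tag{11}$$

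Choose $\tau=(1+s)/2$, for which $2\tau-\tau^2-s=d(3+s)/4$. Using $\|V_i\|^2\le m$ and $\mathbb E\|V_i\|^2=m-\tilde q$, we obtain

$$\frac{3+s}4\,dm\le_\epsilon(1+s)\tilde q+\nu+\ell. \tag{12}$$

*Step 3: bounding $\ell$.* Put $b=1/(1+s)\in[\frac12,1]$. Completing the square and using (8),

$$\ell\le(1+s)\,\mathbb E\|B_i(\mathbf I-b\Lambda_i)x\|^2\le(1+s)\,\mathbb E\,x^T(\mathbf I-\Lambda_i^2)(\mathbf I-b\Lambda_i)^2x .$$

Let $\kappa=\frac12-(1-b)^2$. Since $(1+s)^2\ge4s$, we have $\kappa\ge\frac12-\frac s4$. For $c\in[0,1]$,

$$(1-bc)^2+\kappa c^2=1-\tfrac12c^2-2bc(1-c)\le1-c+\tfrac12c^2\le\frac1{1+c}.$$

Hence $(1-c^2)(1-bc)^2\le(1-c)-\kappa c^2(1-c^2)$, and we apply this to the eigenvalues of $\Lambda_i$. By (5), $\mathbf I-\Lambda_i^2\succeq\mathbf I-S\succeq d\,xx^T$, so

$$\mathbb E\,x^T\Lambda_i(\mathbf I-\Lambda_i^2)\Lambda_ix\ge d\,\mathbb Ea_i^2\ge_\epsilon ds^2 .$$

It follows that $\ell\le_\epsilon(1+s)(1-s^2/2+s^3/4)\,d$. For $s\in[0,1]$,

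$$(1+s)(4-2s^2+s^3)\le4+4s-2s^2\le\tfrac85(3+s).$$

Dividing (12) by $(3+s)/4$ therefore gives

$$dm\le_\epsilon2\tilde q+\tfrac43\nu+\tfrac85d. \tag{13}$$

*Step 4: combining the bounds.* The left side of (7) equals $\beta+d(m+\beta)-\frac85d$, which is at most $2\beta+dm-\frac85d$. By (13) and (9),

$$2\beta+dm-\tfrac85d\le_\epsilon2q+2\,\mathbb E\|\Delta_i\|^2-2\,\mathbb E\,\mathrm{Tr}\big(B_i(\mathbf I-\tfrac23\Lambda_i)B_i^T\big). \tag{14}$$

Put $t^2=\mathbb E\|\Delta_i\|^2$. We have $1-\frac23c\ge(1+c)^{-2}$ on $[0,1]$. By (10) and the triangle inequality, the last average in (14) is therefore at least

$$\mathbb E\|B_i(\mathbf I+\Lambda_i)^{-1}\|^2=\mathbb E\|\Delta_i+R_i(\mathbf I+\Lambda_i)^{-1}\|^2\ge(t-\sqrt q)_+^2 .$$

The function $t^2-(t-\sqrt q)_+^2$ is nondecreasing in $t\ge0$, and it equals $2\sqrt{qT}-q$ at $t=\sqrt T$. So the right side of (14) is at most $4\sqrt{qT}$. ∎

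One spare component suffices because the constant $8/5$ in (7) is smaller than 2.

*Proof of Theorem 1 b):* Put $\hat D=\mathbb E\|G_i-Y\|^2$. Then $D(G)\le\hat D$ and $\hat D=_\epsilon\mathrm{Tr}(\mathbf I-S)\ge d$. Let $p\in\{K,K+1,K+2\}$, and let $C$ attain $q=q_p$. If $\hat D\le q$, there is nothing to prove. Otherwise, Lemma 4 applies with $T=\hat D$.

Since $\mathbf I-H^TH\succeq0$ and $\mathbf I-S\preceq d\,\mathbf I$,

$$\mathrm{Tr}(\mathbf I-S)=\beta+\mathrm{Tr}\big((\mathbf I-H^TH)(\mathbf I-S)\big)\le\beta+(K-\|H\|^2)d. \tag{15}$$

Together with (7), this gives

$$\hat D+\big(p-K-\tfrac85\big)d\le_\epsilon4\sqrt{q\hat D}.$$

For $p=K$ and $p=K+2$, use $0\le d\le1$ and $4\sqrt{q\hat D}\le\hat D/2+8q$. For $p=K+1$, use $d\le_\epsilon\hat D$ to get $\frac25\hat D\le_\epsilon4\sqrt{q\hat D}\le\frac15\hat D+20q$. ∎

*Proof of Theorem 1 c):* Here $\epsilon=0$. The span of the first $K+1$ eigenvectors of $\mathbb EP_i^\perp$ contains a plane orthogonal to $\{Yz:z\perp x\}$. Let $C$ be an orthonormal basis of this plane. Then $H=Hxx^T$, so $\beta=d\|H\|^2$. Also $q\le2\mu_{K+1}\le2$ and $\mathbb E\|\Delta_i\|^2\le\mathbb E\|C^TG_i\|^2\le2$. Lemma 4 with $p=T=2$ gives $\frac25d\le8\sqrt{\mu_{K+1}}$. ∎

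### 3.3 Views With a Noisy Common Subspace

The synthetic data of [1] and the model of [16] are built around a common latent subspace. If every view contains such a subspace approximately, the ratio approaches one. The admissible noise level does not depend on $I$, $K$ or $L$.

**Theorem 2** There is an absolute constant $c_0>0$ with the following property. Let $\mathcal C$ be a subspace of dimension at least $K+1$. Suppose that $0<\gamma\le1$, $0\le\theta\le c_0\gamma$, and

$$\|P_i^\perp u\|\le\theta\|u\|\ \ \text{for all }u\in\mathcal C\text{ and all }i,\qquad\mathbb E\|P_i^\perp v\|^2\ge\gamma\|v\|^2\ \ \text{for all }v\perp\mathcal C .$$

Then every second-order KKT point satisfies $D(G)\le\big(1+O(\theta^2/\gamma)\big)D_K^\star$.

*Proof:* Here $\epsilon=0$. Write $D=D(G)$ and $\eta=\max_i\|\mathbf I-\Lambda_i\|_2$, so that $d\le\min\{\eta,D\}$.

We first bound $\eta$. For a unit vector $z$, we have $\mathbb E\|P_i^\perp Yz\|^2\le\mathbb E\|(G_i-Y)z\|^2\le d$. Write $Yz=u+v$ with $u\in\mathcal C$ and $v\perp\mathcal C$. Then $\sqrt\gamma\|v\|\le\sqrt d+\theta$, and $\|P_i^\perp Yz\|\le\theta+\|v\|$ for every $i$. By (5), $\mathbf I-\Lambda_i\preceq\mathbf I-S+Y^TP_i^\perp Y$. Hence

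$$\eta=O\big((d+\theta^2)/\gamma\big). \tag{16}$$

Since $\mu_{K+1}\le\theta^2$, Theorem 1 c) gives $d\le20\theta$. Thus $\eta\le\frac12$ if $c_0$ is small.

Now take a unit $u\in\mathcal C$ with $Y^Tu=0$. From $\Lambda_iG_i^Tu=-Y^TP_i^\perp u$ we get $\|G_i^Tu\|\le2\theta$. So $V_i=P_i'u$ satisfies $u^TV_i\ge1-5\theta^2$ and $V_i^TG_i=0$. Lemma 3 gives $(1-5\theta^2)^2\le s$. Therefore $d\le10\theta^2$, and (16) improves to $\eta=O(\theta^2/\gamma)$.

Finally, return to the proof of Lemma 4 with $C$ attaining $q=q_K$, and take $\tau=1$ in (11). By (8), $\ell\le2\eta\,\mathbb E\,x^T(\mathbf I-\Lambda_i^2)x\le4\eta d$. Since $2-a_i\le1+\eta$, (11) gives $dm\le(1+\eta)\tilde q+\nu+4\eta D$. By (15) and (9),

$$D\le(1+d)\beta+dm\le(1+\eta)\big(q+\mathbb E\|\Delta_i\|^2\big)+4\eta D .$$

We have $\Delta_i=C^TG_i(\mathbf I-\Lambda_i)-R_i$. Moreover, $\mathbb E\|\mathbf I-\Lambda_i\|^2\le\eta D$, and $\|P_i^\perp Y\|_2^2\le2\eta$ by (5). Thus $\mathbb E\|\Delta_i\|^2\le2\eta D+4\eta q$. It follows that $D\le(1+O(\eta))q_K$, and Lemma 1 finishes the proof. ∎

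## 4 Global Guarantees for LasCCA and DisCCA

As in the analysis of [1], we assume that the least-squares problems used to apply $P_i$ are solved exactly.

### 4.1 Convergence Properties

The two algorithms perform the update

$$G_i^+=\mathrm{polar}(W_i),\qquad W_i=\sigma G_i+P_i\sum_{j\ne i}\tilde G_j. \tag{17}$$

LasCCA has $\sigma>0$, and uses $\tilde G_j=G_j^+$ for $j<i$ and $\tilde G_j=G_j$ for $j>i$. DisCCA-GP with step size $\alpha\in(0,1)$ has $\sigma=1/\alpha$, and uses $\tilde G_j=G_j$ throughout.

**Theorem 3** Fix any data, and any $\sigma>0$ or $\alpha\in(0,1)$. From all feasible starting points outside a set of measure zero, LasCCA and DisCCA-GP converge to a second-order KKT point. The limit therefore satisfies Theorem 1, and Theorem 2 when its hypotheses hold.

*Proof:* See Appendix A. ∎

This covers the random initialization of [1], which orthonormalizes $X_iQ_i$ for Gaussian $Q_i$.

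### 4.2 A Bound on the Number of Rounds

Theorem 3 gives no rate. To obtain one, we add the standard curvature step used, for example, in [11]. Let $\Pi_G$ be the orthogonal projection onto the tangent space at $G$. On this space, define the symmetric operator

$$\mathcal H_G\dot G=\Pi_G\Big(\tfrac1I\textstyle\sum_j\dot G_j-\dot G_i\,\mathrm{sym}(G_i^T\bar G)\Big)_{i=1}^I .$$

**Algorithm 1: DisCCA with curvature steps.** Start from any feasible $G$ and repeat:

1. The master broadcasts $Y=\bar G$. Node $i$ sets $G_i\leftarrow\mathrm{polar}(P_iY)$.
2. If $\|\bar G-Y\|>\epsilon$, return to Step 1.
3. By randomly started Lanczos iterations, find a tangent $\dot G$ with $\sum_i\|\dot G_i\|^2=1$ and $h:=\langle\dot G,\mathcal H_G\dot G\rangle\ge\lambda_{\max}(\mathcal H_G)-\epsilon$.
4. If $h\le\epsilon$, output $G$. Otherwise set $G_i\leftarrow\mathrm{polar}(G_i+t\dot G_i)$, using the better of $t=\pm c_1\epsilon$. Here $c_1$ is a small absolute constant.

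**Complexity:** Step 1 and each multiplication by $\mathcal H_G$ take $O(1)$ rounds. In a round, each node applies $P_i$ to one $L\times K$ matrix and exchanges $O(KL)$ numbers, as in DisCCA-GP.

**Proposition 1** Let $0<\epsilon\le1/3$ and $0<\delta<1$. With probability at least $1-\delta$, Algorithm 1 stops within

$$O\Big(IK\epsilon^{-7/2}\log\frac{IKL}{\epsilon\delta}\Big)$$

rounds, and its output satisfies Theorem 1 a) and b) up to $O(K\epsilon)$.

*Proof:* See Appendix B. ∎

## 5 Worst-Case Examples

### 5.1 Sharpness of Theorem 1

**Proposition 2** The following hold for every $K$.

a) (One Half Is Sharp) For every $a\in(0,\frac13]$ and arbitrarily large $I$, some instance has $\Phi_K^\star\ge2aK$ and a local optimum with $\Phi(G)=\big(a+\frac{1-3a}I\big)K$.

b) (A Spare Component Is Necessary) For every $\eta\in(0,1)$, some instance has $D_K^\star\le\eta$ and a local optimum with $D(G)=1-\eta$.

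*Proof:* In both cases, we specify $G_i$ and let $\mathcal V_i$ be its range plus a private plane orthogonal to everything else. Tangent directions are then $\dot G_i=G_i\Omega_i+N_i$, with $\Omega_i$ skew-symmetric and $N_i$ in the private plane.

Let $\mathcal Q$ be the right side of (4) minus its left side, with $\epsilon=0$. We show that $\mathcal Q>0$ unless all $N_i$ vanish and all $\Omega_i$ are equal. The exceptional directions generate common rotations, which leave the objective unchanged. Hence the KKT point $G$ is a local optimum.

a) Let $O_i$ run equally often through the $K\times K$ signed permutation matrices, with $I>3$. Let $F_i$ be orthonormal $K$-frames with mutually orthogonal ranges, and put

$$G_i=\begin{bmatrix}\sqrt a\,\mathbf I\\ \sqrt{2a}\,O_i\\ \sqrt{1-3a}\,F_i\end{bmatrix}.$$

This is a KKT point with $\Lambda_i=(a+\frac{1-3a}I)\mathbf I$, and

$$\mathcal Q=a\,\mathrm{Var}(\Omega)-2a\|\mathbb EO_i\Omega_i\|^2+a(1-3/I)\,\mathbb E\|N_i\|^2 .$$

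The entries of $O_i$ are centered and uncorrelated, with variance $1/K$. So for any $X$, the skew-symmetric part of $O_i^TX$ has mean squared norm $\frac{K-1}{2K}\|X\|^2$. Since $\langle X,\mathbb EO_i\Omega_i\rangle=\mathbb E\langle O_i^TX,\Omega_i-\bar\Omega\rangle$, Cauchy–Schwarz gives $\|\mathbb EO_i\Omega_i\|^2\le\frac{K-1}{2K}\mathrm{Var}(\Omega)$. This proves the claim about $\mathcal Q$. The feasible point $(G_iO_i^T)_i$ has $\Phi\ge2aK$.

b) Let $I>1/\eta$ be even, and let $\xi_i=\pm1$ with $\mathbb E\xi_i=0$. Put

$$G_i=\big[e_1,\dots,e_{K-1},\ \xi_i\sqrt{1-\eta}\,e_K+\sqrt\eta\,e_{K+1}\big].$$

This is a KKT point with $\Lambda_i=\mathrm{diag}(1,\dots,1,\eta)$ and $D(G)=1-\eta$. Let $\Omega_i'$ be the leading $(K-1)\times(K-1)$ block of $\Omega_i$, and let $(\omega_i^T,0)$ be its last row. Then

$$\mathcal Q\ge\mathrm{Var}(\Omega')+(1+\eta)\mathrm{Var}(\omega)-(1-\eta)\|\mathbb E\xi_i\omega_i\|^2+(\eta-1/I)\,\mathbb E\|N_i\|^2 .$$

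The claim follows from $\|\mathbb E\xi_i\omega_i\|^2\le\mathrm{Var}(\omega)$. Multiplying the last column of $G_i$ by $\xi_i$ gives a feasible point with $D=\eta$. ∎

**Remark 2** We do not claim that 16 and 100 are optimal. Part a) with $a=\frac13$ and large $K$ shows that neither can be reduced below 2.

### 5.2 Comparison With Deflation

Deflation [4] extracts the components one at a time. At step $k$, it maximizes $\|\mathbb Eg_i\|^2$ over unit vectors $g_i\in\mathcal V_i$ orthogonal to the earlier vectors of the same view. We allow it to solve each step globally.

**Proposition 3** For every $K$, there is an instance with $O(K^2)$ views on which every second-order KKT point has $D\le16$, while deflation gives $D\ge\frac13\ln\frac{K+4}4$.

*Proof:* Let $L=K+3$. Choose $I=O(L^2)$ vectors $h_i\in\{\pm1\}^L$ whose coordinates are uniform and four-wise independent for random $i$ [21]. Let $\mathcal V_i=h_i^\perp$. Then $q_{K+2}\le\mathrm{Tr}\,\mathbb EP_i^\perp=1$, so Theorem 1 b) gives the first claim.

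Let $y_k$ be the mean of the vectors chosen at step $k$. It is nonzero, since random signs already give mean squared norm $1/I$. By optimality, the projection of $y_k$ onto the subspace available to view $i$ is a multiple of the vector chosen there. All later vectors are therefore orthogonal to $y_k$. So the vectors $g_i$ of step $k$ lie in $\{y_1,\dots,y_{k-1}\}^\perp$. Let $\Pi$ be the projector onto this space, whose dimension is $n=L-k+1$.

Put $u=y_k/\|y_k\|$. Since $g_i\perp\Pi h_i$, Bessel's inequality and Cauchy–Schwarz give, with $0/0=0$,

$$1-\|y_k\|^2\ge1-\mathbb E(u^Tg_i)^2\ge\mathbb E\frac{(h_i^Tu)^2}{\|\Pi h_i\|^2}\ge\frac{(\mathbb E|h_i^Tu|)^2}{\mathbb E\|\Pi h_i\|^2}\ge\frac1{3n}.$$

The last step uses Hölder's inequality with $\mathbb E(h_i^Tu)^2=1$ and $\mathbb E(h_i^Tu)^4\le3$. Summing over $n=4,\dots,K+3$ finishes the proof. ∎

## 6 Conclusion

We showed that every local optimum of SUMCOR misses at most a constant times the correlation missed by the global optimum with one more component. We also found the sharp factor $1/2$ for the captured correlation. LasCCA and DisCCA-GP inherit these bounds from random starts, which explains their success when the views share more directions than are requested. Three questions remain open: the best constants in Theorem 1 b), a finite-time version of Theorem 3 for the unmodified algorithms, and the behavior of the greedy variant DisCCA-MBI.

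## Appendix A: Proof of Theorem 3

We follow the stable-manifold approach of [17], [18]. The map (17) can be singular or discontinuous at a saddle point, so we apply the usual cone argument to the backward map, which is smooth. For LasCCA, the convergence in Step 1 is already in [8].

Let $\mathcal M$ be the feasible set, a compact connected analytic manifold. Put $f(G)=\frac12\sum_{i\ne j}\langle G_i,G_j\rangle$.

*Step 1: every run converges.* Put $E=G^+-G$. We have $\langle E_i,W_i\rangle\ge0$ and $\langle E_i,G_i\rangle=-\frac12\|E_i\|^2$. Hence a LasCCA sweep increases $f$ by at least $\frac\sigma2\|E\|^2$. Since $\sum_{i\ne j}\langle E_i,E_j\rangle\ge-\|E\|^2$, a DisCCA-GP step increases $f$ by at least $\frac{\sigma-1}2\|E\|^2$.

Define $(\mathcal SE)_i=\sigma E_i+\sum_{j>i}E_j$ for LasCCA, and $(\mathcal SE)_i=\sigma E_i+\sum_{j\ne i}E_j$ for DisCCA-GP. Since $\Pi_{G^+}W=0$, the Riemannian gradient satisfies

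$$\mathrm{grad}f(G^+)=\Pi_{G^+}\mathcal S(G^+-G). \tag{18}$$

We use the following case of [19, Theorem 2.9]. Consider a polynomial on a compact algebraic manifold. Suppose each step of a sequence increases it by at least a fixed multiple of the squared step length, and the new gradient is at most a fixed multiple of the step length. Then the sequence converges to a critical point. Both conditions hold here.

*Step 2: the backward map.* Suppose that some run converges to a point $G^*$ that is not second-order. Passing to the limit in (17) gives $W_i^*=G_i^*\Theta_i$ with $\Theta_i\succeq0$. The Hessian $\mathcal H$ of $f$ at $G^*$ has a positive eigenvalue, and

$$\langle\dot G,\mathcal H\dot G\rangle=\sum_{i\ne j}\langle\dot G_i,\dot G_j\rangle-\sum_i\mathrm{Tr}\big(\dot G_i(\Theta_i-\sigma\mathbf I)\dot G_i^T\big).$$

Let $\mathcal B$ be the compression of $\mathcal S$ to the tangent space. For LasCCA, $\mathcal B$ is block triangular with diagonal $\sigma\mathbf I$, and $\mathcal B+\mathcal B^T-\mathcal H\succeq\sigma\mathbf I$. For DisCCA-GP, both $\mathcal B$ and $\mathcal B+\mathcal B^T-\mathcal H$ are at least $(\sigma-1)\mathbf I$.

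In both cases $\mathcal B$ is invertible. By the implicit function theorem, (18) is equivalent near $(G^*,G^*)$ to $G=\Psi(G^+)$ for a smooth map $\Psi$. Its derivative at $G^*$ is $J=\mathbf I-\mathcal B^{-1}\mathcal H$, and

$$\mathcal H-J^T\mathcal HJ=(\mathcal B^{-1}\mathcal H)^T(\mathcal B+\mathcal B^T-\mathcal H)(\mathcal B^{-1}\mathcal H)\succeq c\,\mathcal H^2$$

for some $c>0$.

We claim that $J$ has an eigenvalue of modulus less than one. This is clear if $J$ is singular. Otherwise put $v_r=J^{-r}v_0$ and $h_r=\langle v_r,\mathcal Hv_r\rangle$, where $v_0$ is chosen so that $h_0>0$. The last display shows that $h_r$ is nondecreasing and that $h_{r+1}-h_r\ge c\lambda_+h_{r+1}$, where $\lambda_+$ is the smallest positive eigenvalue of $\mathcal H$. So $v_r$ grows exponentially, which proves the claim.

*Step 3: trapped runs form a null set.* Split the tangent space into the $J$-invariant subspaces $\mathcal E_1\ne\{0\}$ and $\mathcal E_2$ belonging to eigenvalues of modulus $<1$ and $\ge1$. Choose norms and numbers $\rho_1<\rho_2<1$ such that $|Jw|\le\rho_1|w|$ on $\mathcal E_1$ and $|Jw|\ge\rho_2|w|$ on $\mathcal E_2$. Use the maximum of the two norms on the sum. In a chart, choose a small ball around $G^*$ on which $\Psi-J$ is $\zeta$-Lipschitz, where $\rho_1+\zeta<\rho_2-\zeta$.

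Let $w_r=(w_r^1,w_r^2)$ be the difference of two runs that stay in the ball forever. Then $|w_r-Jw_{r+1}|\le\zeta|w_{r+1}|$. Hence $|w_{r+1}^1|\le|w_{r+1}^2|$ implies $|w_r^1|\le|w_r^2|$. If $|w_0^1|>|w_0^2|$, this strict inequality therefore persists for all $r$, and $|w_r|\le(\rho_1+\zeta)|w_{r+1}|$. That contradicts boundedness.

So the starting points of such runs lie on a Lipschitz graph over $\mathcal E_2$, which has measure zero. Countably many of these balls cover all the points $G^*$. Thus there is a null set that is visited by every run whose limit is not second-order.

*Step 4: preimages of null sets are null.* An iteration is a composition of maps $\mathcal T$, each updating either one block or all blocks at once. The matrix $W_i$ loses rank only if $\sigma G_iz=-P_i\sum_{j\ne i}G_jz$ for some unit vector $z$. For fixed $z$ and fixed other blocks, this imposes $\dim\mathcal V_i-1$ conditions on $G_i$, while $z$ has $K-1$ degrees of freedom. Rank loss therefore occurs on a closed semialgebraic set of codimension at least $\dim\mathcal V_i-K\ge2$. The complement of these sets in $\mathcal M$ is connected, and $\mathcal T$ is analytic there.

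A global optimum has $\Theta_i\succeq\sigma\mathbf I$ by the proof of Lemma 2. It therefore lies in this complement and is fixed by $\mathcal T$. The kernel of the derivative of the polar map at a full-rank matrix is the normal space at its image. So at the optimum, $D\mathcal T\,\dot G=0$ forces $\dot G=0$ for a one-block update, and forces $\mathcal B\dot G=0$ for a simultaneous update. Thus $D\mathcal T$ is nonsingular there.

By analyticity, $\mathcal T$ is a local diffeomorphism almost everywhere, so preimages of null sets are null. The starting points that ever reach the null set of Step 3 therefore form a null set. ∎

## Appendix B: Proof of Proposition 1

After Step 1, (3) holds with $\Lambda_i=(Y^TP_iY)^{1/2}$, apart from the bound on $\|\bar G-Y\|$. At termination, $\|\bar G-Y\|\le\epsilon$, so $\|\mathrm{sym}(G_i^T\bar G)-\Lambda_i\|_2\le\epsilon$. Also $\lambda_{\max}(\mathcal H_G)\le2\epsilon$. The output is therefore $3\epsilon$-stable, and Theorem 1 applies.

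It remains to count the rounds. Step 1 maximizes $\langle\bar G,Y\rangle$, so afterwards $\langle\bar G,Y\rangle\ge\|Y\|^2$. Hence it increases $\Phi$ by at least $\|\bar G-Y\|^2$.

For Step 4, expand (2) with $|t|\le\frac12$. The new mean is $\bar G+tA_1+t^2A_2+A_3$, where $\|A_1\|\le I^{-1/2}$ and $\|A_2\|\le1/(2I)$. Every remaining term has at least three factors $\dot G_i$, so $A_3$ has nuclear norm $O(|t|^3/I)$. Since $\|\bar G\|_2\le1$, the quantity $I\Phi$ changes by a term linear in $t$, plus $ht^2+O(|t|^3)$. For $h>\epsilon$ and small $c_1$, the better sign increases $\Phi$ by $\Omega(\epsilon^3/I)$. As $0\le\Phi\le K$, there are $O(IK/\epsilon^3)$ passes.

By [20], $k$ Lanczos steps from a uniformly random start on a positive semidefinite $n\times n$ matrix attain relative error at most $\epsilon'$ in the top eigenvalue, except with probability $O(\sqrt n\,e^{-k\sqrt{\epsilon'}})$. Apply this to $\mathcal H_G+\mathbf I$, which is positive semidefinite with norm at most 3, taking $n\le IKL$ and $\epsilon'=\epsilon/3$. A union bound over the passes shows that $k=O(\epsilon^{-1/2}\log\frac{IKL}{\epsilon\delta})$ suffices. ∎
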